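# Tolerances certified by several weight vectors in multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be an efficient vertex of a multiobjective linear program with $s\ge2$ objectives, all of whose objective coefficients are uncertain. Hladík's additive and multiplicative tolerances are the largest ones for which a single weight vector certifies $x^*$ under all perturbations. We ask how much a list of $K$ weight vectors can gain. For additive perturbations, and for multiplicative perturbations with two objectives, the gain is at most a factor of $K$, and this factor is best possible. For general multiplicative perturbations it is at most $72K$. Conversely, in the first two cases a suitable list always gains a factor of order $K^{1/(s-1)}$, until a constant fraction of the supremal tolerance is reached. This exponent cannot be improved. For percentage perturbations with three or more objectives, no gain can be guaranteed.

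**Keywords:** *Multiobjective linear programming, efficient point, tolerance analysis, weighted sum, finite adaptability.*

## 1 Introduction

The tolerance approach [13] measures how far the data of a linear program may move, simultaneously and independently, before a given solution is lost. In multiobjective linear programming it was first applied to the weights of the objectives [6]. Hladík [7] applied it to the whole objective matrix. His procedure finds one weight vector for which the given point maximizes the weighted sum under every admissible perturbation. Tolerances for individual coefficients were derived in [8]. Hladík and Sitarz [9] gave an exponential method for the supremal tolerance and proved that computing it is NP-hard.

Efficiency allows the weights to change with the perturbation. The natural improvement of [7] is therefore to prepare a list of weight vectors and to use whichever one fits. In robust optimization this idea is known as finite adaptability [4]. We determine how much tolerance such a list can add. To our knowledge, no bounds of this kind were known.

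Consider the problem

$$\max_{x\in\mathcal M}\ Cx,\qquad \mathcal M:=\{x\in\mathbb R^n: Ax\le b\}, \tag{1}$$

where $C\in\mathbb R^{s\times n}$, $s\ge2$, and $\mathcal M$ has more than one point. Let $x^*$ be an efficient vertex, possibly degenerate. Given a matrix $G$ with positive entries, put

$$\mathcal B_\delta:=\{\hat C:|\hat C-C|\le\delta G\}.$$

The *additive* case is the one where $G$ consists of ones. A general $G$ gives the *multiplicative* case. It includes the *percentage* case $G=|C|$, provided that $C$ has no zero entry.

A *weight vector* is a nonzero $\lambda\ge0$ in $\mathbb R^s$. It *certifies* $\hat C$ if $x^*$ maximizes $\lambda^T\hat Cx$ over $\mathcal M$. We define

- $\delta_K$ as the supremum of all $\delta\ge0$ for which there are $K$ weight vectors such that each $\hat C\in\mathcal B_\delta$ is certified by one of them;
- $\tau$ as the supremum of all $\delta\ge0$ for which each $\hat C\in\mathcal B_\delta$ is certified by some weight vector.

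Then $\delta_1\le\delta_2\le\dots\le\tau$. As we check in Section 2, $\delta_1$ is the tolerance of [7] and $\tau$ is the supremal tolerance. We prove the following bounds for every problem (1) and every $K\ge1$.

| Case | Lower bound on $\delta_K$ | Upper bound on $\delta_K$ |
|---|---|---|
| additive, any $s$ | $\min\{\tau/2,\ K^{1/(s-1)}\delta_1/42\}$ | $K\delta_1$ |
| multiplicative, $s=2$ | $\min\{\tau/14,\ K\delta_1/84\}$ | $K\delta_1$ |
| multiplicative, $s\ge3$ | $\delta_1$ | $72K\delta_1$ |

Examples show that the bound $K\delta_1$ is sharp and that the exponent $1/(s-1)$ is optimal. They also show that the trivial lower bound in the last row cannot be raised. For two objectives, $\delta_K$ is within an absolute constant factor of $\min\{\tau,K\delta_1\}$ on every instance. The lower bounds assert that good lists exist; we make no claim about the time needed to find them.

The upper bounds are statements about coverings of a cube by polyhedra. The closest earlier results are the plank theorems of Bang [3] and Ball [2], the theorem of Kadets [10] on convex coverings in Hilbert space, and its analogues for certain convex partitions [1]. They do not apply directly, since our polyhedra need not be planks and may overlap. The proof of the bound $72K$ borrows ideas from [3, 10, 11], as indicated in Section 3.

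**Notation**

| | |
|---|---|
| $A_{i\bullet}$ | row $i$ of a matrix $A$ |
| $e$ | the all-ones vector |
| $u\circ v$ | the entrywise product |
| $\operatorname{sgn}(u)$ | the vector of signs of the entries of $u$ |
| $\operatorname{diag}(u)$ | the diagonal matrix with diagonal $u$ |
| $Q$ | the cube $[-1,1]^n$ |

## 2 Additive tolerance

We begin with facts that hold for every $G$. Write the normal cone of $\mathcal M$ at $x^*$ as

$$\mathcal N=\{c\in\mathbb R^n:Dc\ge0\},$$

where $D$ has no zero row, and put $\mathcal D:=\{D^T\mu:\mu\ge0\}$. Then $\lambda$ certifies $\hat C$ if and only if $\hat C^T\lambda\in\mathcal N$.

The minimum of $D_{k\bullet}\hat C^T\lambda$ over $\mathcal B_\delta$ is $D_{k\bullet}C^T\lambda-\delta|D_{k\bullet}|G^T\lambda$. Hence $\delta_1$ is the optimal value of

$$\max\ \delta\quad\text{subject to}\quad DC^T\lambda-\delta|D|G^T\lambda\ge0,\quad \lambda,\delta\ge0,\quad e^T\lambda=1. \tag{2}$$

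This is the program of [7]. We denote optimal weights by $\lambda^*$.

If $x^*$ is efficient for $\hat C$, then some weight vector certifies $\hat C$ [5]. Conversely, let $\delta<\tau$ and $\hat C\in\mathcal B_\delta$, and suppose that $\hat C(x-x^*)\ge0$ for a feasible $x\ne x^*$. For small $\varepsilon>0$, the matrix $\hat C+\varepsilon G\operatorname{diag}(\operatorname{sgn}(x-x^*))$ strictly prefers $x$ in every objective. It is thus certified by no weight vector, which contradicts $\delta<\tau$. So $\tau$ is the supremal tolerance for the efficiency of $x^*$.

**Lemma 1.** *(a) There are positive multiples $a^1,\dots,a^q$ of transposed rows of $D$, with $q\ge1$, such that*

$$\sum_k C_{i\bullet}a^k\le\delta_1\sum_k G_{i\bullet}|a^k|,\qquad i=1,\dots,s. \tag{3}$$

*If $s=2$, we can take $q\le2$.*

*(b) For every $m\in\mathcal D$ there is an $i$ with $C_{i\bullet}m\ge\tau G_{i\bullet}|m|$.*

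*Proof.* (a) Put $R:=DC^T-\delta_1|D|G^T$. By the optimality of $\delta_1$, no weight vector satisfies $R\lambda>0$. The minimax theorem gives a probability vector $\mu$ with $\mu^TR\le0$. Take the nonzero vectors among $\mu_kD_{k\bullet}^T$.

If $s=2$, move the point $\mu^TR$ in the direction $-e^T$ to the boundary of the convex hull of the rows of $R$. The new point is nonpositive and is a convex combination of at most two rows.

(b) Let $\delta=0$ or $0<\delta<\tau$. Some $\lambda$ certifies $\hat C=C-\delta G\operatorname{diag}(\operatorname{sgn}(m))$, so $\lambda^T\hat Cm\ge0$. Thus $C_{i\bullet}m\ge\delta G_{i\bullet}|m|$ for some $i$. Let $\delta$ tend to $\tau$. □

The vectors $a^k$ are fixed from now on.

**Lemma 2.** *Let $\delta>0$ and $\varepsilon:=\delta_1/\delta$. Suppose that each matrix in $\mathcal B_\delta$ is certified by one of $\lambda^1,\dots,\lambda^K$, and put $g^t:=G^T\lambda^t>0$. Then $Q$ is covered by $K$ sets*

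$$U_t=\{u\in Q:(g^t\circ a^k)^Tu\le b_{tk}\ \ \forall k\},\qquad\text{where}\quad \sum_kb_{tk}\le\varepsilon\sum_k\|g^t\circ a^k\|_1. \tag{4}$$

*Proof.* Put $b_{tk}:=(\lambda^t)^TCa^k/\delta$. The bound on $\sum_kb_{tk}$ follows from (3). For $u\in Q$, the matrix $\hat C=C-\delta G\operatorname{diag}(u)$ lies in $\mathcal B_\delta$. If $\lambda^t$ certifies it, then $(\lambda^t)^T\hat Ca^k\ge0$ for all $k$, which says that $u\in U_t$. □

**Lemma 3.** *For every $M\in[0,1)$ there are numbers $0=y_0\le y_1\le\dots\le y_K=1$ such that*

$$(1-M)y_t-(1+M)y_{t-1}+M\ge\frac1K,\qquad t=1,\dots,K.$$

*Proof.* For $M=0$ take $y_t=t/K$. Otherwise write $M=\tanh w$, and put $\rho:=(1+M)/(1-M)=\exp(2w)$ and $y_t:=(\rho^t-1)/(\rho^K-1)$. The left-hand side equals

$$M\,\frac{\rho^K+1}{\rho^K-1}=\frac{\tanh w}{\tanh Kw}.$$

This is at least $1/K$ because $\tanh$ is concave on $[0,\infty)$. □

The first theorem limits the gain, however the list is chosen. Its proof lets a small cube grow from a boundary point of $Q$ and records when it meets each of the sets $U_t$.

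**Theorem 1 (Additive tolerance, upper bound).** *In the additive case, $\delta_K\le K\delta_1$.*

*Proof.* Suppose that $K$ weight vectors certify $\mathcal B_\delta$ for some $\delta>K\delta_1$. Scale them so that $e^T\lambda^t=1$, and scale the $a^k$ so that $\sum_k\|a^k\|_1=1$. Lemma 2 applies with $g^t=e$ and $\varepsilon<1/K$. Discarding empty sets only decreases $K$, so we may assume that all $U_t$ are nonempty. With $h_t(a):=\max_{u\in U_t}a^Tu$ we have

$$\sum_kh_t(a^k)\le\varepsilon. \tag{5}$$

Put $m:=\sum_ka^k$, $M:=\|m\|_1$ and $v:=\operatorname{sgn}(m)$. The point $v$ lies in some $U_t$, so $M=m^Tv\le\varepsilon<1$. For $x\in[0,1]$, consider the nested cubes $Q_x:=(1-x)v+xQ$. They satisfy

$$\sum_k\max_{u\in Q_x}(a^k)^Tu=M+(1-M)x,\qquad \min_{u\in Q_x}m^Tu=(1-2x)M. \tag{6}$$

Let $x_t$ be the least $x$ for which $Q_x$ meets $U_t$, and choose $z^t\in Q_{x_t}\cap U_t$. Number the sets so that $0=x_1\le\dots\le x_K$, and put $x_{K+1}:=1$. Note that $z^1=v$. We have

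$$Q_{x_{t+1}}\subseteq U_1\cup\dots\cup U_t,\qquad t=1,\dots,K. \tag{7}$$

This is clear if $x_{t+1}=0$. Otherwise, every $Q_x$ with $x<x_{t+1}$ misses $U_{t+1},\dots,U_K$, and (7) follows because the sets are closed.

For every vector $a$, we claim that

$$\max_{l\le t}h_l(a)\le a^Tv+\sum_{l=1}^t\bigl(h_l(a)-a^Tz^l\bigr).$$

For $t=1$ this is an equality. For $t>1$, (7) gives $a^Tz^t\le\max_{l<t}h_l(a)$. The new summand is nonnegative, so the claim follows by induction.

Sum the claim over $a=a^1,\dots,a^q$ and use (5)–(7). We obtain

$$(1-M)x_{t+1}\le\sum_{l=1}^t(\varepsilon-M+2Mx_l).$$

Denote the right-hand side by $(1-M)X_t$, with $X_0=0$. Then $x_t\le X_{t-1}$ for all $t$, and therefore

$$(1-M)X_t\le(1+M)X_{t-1}+\varepsilon-M.$$

Since $\varepsilon<1/K$, induction and Lemma 3 give $X_t<y_t$ for $t\ge1$. Hence $1=x_{K+1}\le X_K<y_K=1$, a contradiction. □

We turn to the gain that is always available. The next lemma is stated for a general $G$, since we use it again in Section 3.

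**Lemma 4.** *Let $W$ be a compact convex set of weight vectors, of dimension at most $s-1$, that contains a positive multiple of $\lambda^*$. Denote this multiple again by $\lambda^*$, and put $g:=G^T\lambda^*$. Suppose that for some $\kappa\ge1$ and $\rho\ge0$,*

$$G^T\lambda\le\kappa g\quad\forall\lambda\in W,\qquad\qquad \max_{\lambda\in W}\lambda^TCm\ge\rho\,g^T|m|\quad\forall m\in\mathcal D.$$

*Then $\delta_K\ge r/\kappa$, where $r:=\min\{\rho/2,\ K^{1/(s-1)}\delta_1/42\}$.*

*Proof.* We may assume that $r>\delta_1$, which forces $\delta_1>0$. Define the compact convex set

$$S:=\{\lambda\in W: C^T\lambda+y\in\mathcal N\ \text{for some } y \text{ with } |y|\le2rg\}.$$

It contains $\lambda^*$. Put $\theta:=\delta_1/(\delta_1+4r)$ and $h:=\theta/2\ge\delta_1/(10r)$. We first show that each matrix in $\mathcal B_{r/\kappa}$ is certified by all points of some translate of $hS$ contained in $S$.

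Let $\hat C=C+E\in\mathcal B_{r/\kappa}$. Then $|E^T\lambda|\le rg$ on $W$. For every $m\in\mathcal D$,

$$\max_{\lambda\in W}m^T(\hat C^T\lambda+E^T\lambda^*)\ge(\rho-2r)g^T|m|\ge0.$$

By the minimax theorem, there is $\lambda^0\in W$ with $\hat C^T\lambda^0+E^T\lambda^*\in\mathcal N$. In particular, $\lambda^0\in S$.

Take any $\lambda\in S$ with its vector $y$, and put

$$\lambda':=\tfrac12\bigl(\lambda^0+(1-\theta)\lambda^*+\theta\lambda\bigr)\in S,\qquad y':=\frac{\theta}{1-\theta}\bigl(E^T(\lambda-\lambda^*)-y\bigr).$$

Then $|y'|\le\delta_1g$, so $C^T\lambda^*+y'\in\mathcal N$ by (2). Consequently,

$$2\hat C^T\lambda'=(\hat C^T\lambda^0+E^T\lambda^*)+\theta(C^T\lambda+y)+(1-\theta)(C^T\lambda^*+y')\in\mathcal N.$$

The points $\lambda'$ form the required translate.

It remains to find at most $K$ points that meet every translate of $hS$ contained in $S$. Let $d:=\dim S$. If $d=0$, one point is enough. Otherwise we use a standard packing argument, with $d$-dimensional volumes.

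The average of $\operatorname{vol}(S\cap(2c-S))$ over $c\in S$ is $2^{-d}\operatorname{vol}S$ (cf. [12]). So for some $c\in S$, the symmetric body $Z:=(S-c)\cap(c-S)$ has volume at least $2^{-d}\operatorname{vol}S$. Choose a maximal set $P\subseteq S$ such that no difference of two distinct points of $P$ lies in $hZ$. The bodies $p+(h/2)Z$, $p\in P$, are disjoint and lie in a translate of $(1+h/2)S$. Thus

$$|P|\le(2+4/h)^d\le(42r/\delta_1)^{s-1}\le K.$$

If $z+hS\subseteq S$, then by maximality $P$ meets $z+hc+hZ$, which is a subset of $z+hS$. □

**Theorem 2 (Additive tolerance, lower bound).** *In the additive case,*

$$\delta_K\ge\min\{\tau/2,\ K^{1/(s-1)}\delta_1/42\}.$$

*Proof.* Apply Lemma 4 with $W=\{\lambda\ge0:e^T\lambda=1\}$, $g=e$ and $\kappa=1$. By Lemma 1(b), we can take $\rho=\tau$. □

In the examples we specify only $C$ and a nonsingular $D$. They are realized by the nondegenerate vertex $x^*=0$ of $\mathcal M=\{x:(D^{-1})^Tx\le0\}$. Repeating a row of $C$ and $G$ changes neither $\delta_K$ nor $\tau$, so Examples 1 and 3 extend to any larger number of objectives.

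**Example 1.** The factor $K$ is best possible. For small $\eta>0$, let

$$C=\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad D=\begin{pmatrix}1&\eta\\-1&\eta\end{pmatrix}.$$

Here the additive and percentage cases coincide, and $\mathcal N=\{c:|c_1|\le\eta c_2\}$. For $x\in[-1,1]$, put $\lambda(x):=\frac12(1-x,1+x)^T$. Then $C^T\lambda(x)=(x,1)^T$, so (2) gives $\delta_1=\eta/(1+\eta)$.

Let $0<\delta<1$ and $\hat C\in\mathcal B_\delta$. The second entry of $\hat C^T\lambda(x)$ is at least $1-\delta$. The first entry is affine in $x$, has slope in $(0,1+\delta]$, and vanishes at some $x_0\in[-\delta,\delta]$. Thus $\lambda(x_0)$ certifies $\hat C$, and $\tau\ge1$.

Divide $[-\delta,\delta]$ into $K$ equal intervals and use their midpoints as the list. One midpoint is within $\delta/K$ of $x_0$. It certifies $\hat C$ whenever $(1+\delta)\delta/K\le\eta(1-\delta)$. Together with Theorem 1, this shows that $\delta_K/\delta_1\to K$ as $\eta\to0$.

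Also $\delta_K/\tau\to0$. Hence no fixed number of weight vectors secures a positive fraction of the supremal tolerance, even with two variables and two objectives.

**Example 2.** Theorem 2 is optimal up to an absolute constant, for every $s$. Put $d:=s-1$ and $n:=s$, and consider the simplex

$$\Sigma:=\{y\in\mathbb R^d:y\ge-e,\ e^Ty\le d\}.$$

It contains $[-1,1]^d$, and its volume is $(2d)^d/d!\le(2\exp(1))^d$. Let the rows of $C$ be $(p^T,1)$, where $p$ runs over the vertices of $\Sigma$. For $0<\eta\le1/10$, let

$$D=\begin{pmatrix}I&\eta e\\-e^T&d\eta\end{pmatrix}.$$

The weight vector with $C^T\lambda=(0,\dots,0,1)^T$ gives $\delta_1\ge\eta/(1+\eta)$. Every $m\in\mathcal D$ has $m_n\ge0$, so $\max_iC_{i\bullet}m\ge\|m\|_1$. By the minimax theorem, $\tau\ge1$.

Now add the same vector $(u^T,0)$, with $u\in[-\delta,\delta]^d$, to all rows of $C$. A given weight vector certifies the resulting matrix only for $u$ in a translate of $\eta\Sigma$. Comparing volumes, we get

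$$\delta_K\le\exp(1)\,\eta K^{1/d}\le3K^{1/(s-1)}\delta_1\qquad\text{for all }K.$$

Taking $K=1$ in the first inequality also shows that $\tau/\delta_1\ge1/(3\eta)$.

## 3 Multiplicative tolerance

Now $G$ is an arbitrary positive matrix. The vectors $g^t$ in Lemma 2 need not be proportional, so the proof of Theorem 1 does not carry over. For two objectives, a different argument gives the same sharp bound, and the lower bound matches it up to a constant.

**Theorem 3 (Multiplicative tolerance, two objectives).** *If $s=2$, then*

$$\min\{\tau/14,\ K\delta_1/84\}\le\delta_K\le K\delta_1.$$

*Proof.* By Lemma 1(a), we have two vectors $a^1,a^2$, where we put $a^2:=0$ if $q=1$.

*Upper bound.* We construct points $u^0,\dots,u^K\in Q$ such that

$$a^1_ju^t_j+a^2_ju^l_j\ge\frac{|a^1_j|+|a^2_j|}{K}\qquad\text{for all }j\text{ and all }l<t. \tag{8}$$

If $a^1_ja^2_j\ge0$, put $u^t_j:=\operatorname{sgn}(a^1_j+a^2_j)$ for all $t$. Otherwise, apply Lemma 3 with $M:=|a^1_j+a^2_j|/(|a^1_j|+|a^2_j|)$, and put

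$$u^t_j:=\begin{cases}\operatorname{sgn}(a^1_j)(2y_t-1)&\text{if }|a^1_j|\le|a^2_j|,\\ \operatorname{sgn}(a^2_j)(2y_{K-t}-1)&\text{otherwise.}\end{cases}$$

In these two cases, the left-hand side of (8) divided by $|a^1_j|+|a^2_j|$ equals

$$(1-M)y_t-(1+M)y_l+M\qquad\text{or}\qquad(1-M)y_{K-l}-(1+M)y_{K-t}+M,$$

respectively. Both expressions are at least $1/K$, by Lemma 3 and the monotonicity of the sequence.

Suppose that $K$ weight vectors certify $\mathcal B_\delta$, with $\delta>0$. Two of the $K+1$ points, say $u^l$ and $u^t$ with $l<t$, lie in the same set (4). Let $g$ be the vector belonging to this set. By (8) and (4),

$$\frac1K\sum_k\|g\circ a^k\|_1\le(g\circ a^1)^Tu^t+(g\circ a^2)^Tu^l\le\frac{\delta_1}{\delta}\sum_k\|g\circ a^k\|_1.$$

Hence $\delta\le K\delta_1$.

*Lower bound.* We may assume that $\tau>5\delta_1$, since otherwise $\delta_K\ge\delta_1\ge\tau/5$. Put $r_{ik}:=C_{i\bullet}a^k-\delta_1G_{i\bullet}|a^k|$. By (3), $r_{i1}+r_{i2}\le0$ for both $i$. By (2), $\lambda_1^*r_{1k}+\lambda_2^*r_{2k}\ge0$ for both $k$. Therefore

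$$\lambda_1^*r_{1k}+\lambda_2^*r_{2k}=0,\qquad k=1,2. \tag{9}$$

Call row $i$ *good* for $m$ if $C_{i\bullet}m\ge\tau G_{i\bullet}|m|$. By Lemma 1(b), each $m\in\mathcal D$ has a good row. Number the objectives so that row 1 is good for $a^1$. Then $r_{11}>0$, so $r_{12}<0$. It follows that $a^2\ne0$ and that its good row is row 2. Hence $r_{22}>0$ and $r_{21}<0$, and (9) implies $\lambda^*>0$.

Multiplying row $i$ of both $C$ and $G$ by $\lambda_i^*$ changes neither $\delta_K$ nor $\tau$. So we may take $\lambda^*=(1,1)^T$ and $g=G^T\lambda^*$.

Let $m\in\mathcal D$ and $\nu:=\max_iC_{i\bullet}m$. We claim that $\tau g^T|m|\le7\nu$. By symmetry, suppose that row 2 is good for $m$. Then $0\le\tau G_{2\bullet}|m|\le\nu$. Put $P:=C_{1\bullet}a^1\ge\tau G_{1\bullet}|a^1|>0$. By (9),

$$C_{2\bullet}a^1-\tau G_{2\bullet}|a^1|\le\delta_1G_{1\bullet}|a^1|-P\le-\tfrac45P.$$

Take $\omega>5\nu/(2P)$ and $m':=m+\omega a^1\in\mathcal D$. Since $|m'|\ge\omega|a^1|-|m|$, we have

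$$C_{2\bullet}m'-\tau G_{2\bullet}|m'|\le2\nu-\tfrac45\omega P<0.$$

So row 1 is good for $m'$. Using $|m'|\ge|m|-\omega|a^1|$, we get

$$\nu+\omega P\ge C_{1\bullet}m'\ge\tau G_{1\bullet}|m'|\ge\tau G_{1\bullet}|m|-\omega P.$$

Letting $\omega$ decrease to $5\nu/(2P)$ gives $\tau G_{1\bullet}|m|\le6\nu$, which proves the claim.

Lemma 4 now applies with $W=\{\lambda\ge0:\lambda_1+\lambda_2=2\}$, $\kappa=2$ and $\rho=2\tau/7$. □

For more objectives, we look for a point that violates one inequality from each of $K$ systems. The inequalities are selected by maximizing a convex function, as in Bang [3] and Kadets [10]. Following Nazarov [11], we take a function with bounded gradient and control its curvature by a quadratic estimate. The first lemma rescales a system so that this estimate is available.

**Lemma 5.** *Let $p^k\in\mathbb R^n$ be finitely many nonzero vectors. There are a number $V>0$, a positive probability vector $\pi$ on the indices $k$, a probability vector $f\in\mathbb R^n$, and vectors $\xi^k$ and $q^k\ge0$ with $e^Tq^k=1/(3K)$, having the following property. Put $h^k:=f+q^k$, and let $\mathbb E$ denote the average over $k$ with respect to $\pi$. Then for all $k$ and $j$,*

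$$\frac{p^k}{\pi_k\sqrt V}=h^k\circ\xi^k,\qquad\sum_lh^k_l(\xi^k_l)^2=1,\qquad\mathbb E\,(\xi^k_j)^2\le1,\qquad|\xi^k_j|\le\sqrt{3K}.$$

*Proof.* Minimize

$$\sum_{k,j:\ p^k_j\ne0}\frac{(p^k_j)^2}{\pi_k(f_j+q^k_j)}$$

over all probability vectors $\pi,f$ and all $q^k\ge0$ with $e^Tq^k=1/(3K)$. A term with zero denominator counts as $+\infty$. By lower semicontinuity, a minimum $V\in(0,\infty)$ is attained. At a minimizer all denominators are positive, so $\pi>0$ and the function is differentiable there.

Define $\xi^k$ by the first required identity, with $\xi^k_j:=0$ when $p^k_j=0$. Then $\mathbb E\sum_lh^k_l(\xi^k_l)^2=1$. The partial derivatives with respect to $\pi_k$, $f_j$ and $q^k_j$ are

$$-V\sum_lh^k_l(\xi^k_l)^2,\qquad-V\,\mathbb E(\xi^k_j)^2,\qquad-V\pi_k(\xi^k_j)^2.$$

At a minimum over a simplex, each partial derivative is at least the average of the partial derivatives weighted by the minimizer. For $\pi$, this gives $\sum_lh^k_l(\xi^k_l)^2\le1$ for every $k$. These sums have mean 1, so equality holds. For $f$ and $q^k$, it gives

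$$\mathbb E(\xi^k_j)^2\le\mathbb E\sum_lf_l(\xi^k_l)^2\le1,\qquad(\xi^k_j)^2\le3K\sum_lq^k_l(\xi^k_l)^2\le3K.\qquad\square$$

**Lemma 6.** *For $t=1,\dots,K$, consider a finite nonempty system of inequalities $(p^{tk})^Tx\le\beta_{tk}$, with all $p^{tk}\ne0$, such that*

$$\sum_kp^{tk}=0,\qquad\sum_k\beta_{tk}\le\frac1{36K}\sum_k\|p^{tk}\|_1.$$

*Then some $x\in Q$ violates at least one inequality of every system.*

*Proof.* Apply Lemma 5 to each system, marking its objects by the index $t$. Divide inequality $k$ of system $t$ by $\pi^t_k\sqrt{V^t}$. It becomes

$$(\alpha^{tk})^Tx\le\gamma_{tk},\qquad\text{where }\alpha^{tk}=h^{tk}\circ\xi^{tk}.$$

The Cauchy–Schwarz inequality gives $\|\alpha^{tk}\|_1\le(e^Th^{tk})^{1/2}\le\sqrt{4/3}$. Hence

$$\mathbb E\,\alpha^{tk}=0,\qquad\mathbb E\,\gamma_{tk}\le\frac{\sqrt{4/3}}{36K}<\frac1{31K}. \tag{10}$$

The vector $\omega^t:=\mathbb E\,(\alpha^{tk}\circ\xi^{tk})$ is a probability vector. Put $w:=\sum_t(f^t+3\omega^t)$, so that $e^Tw=4K$. If $w_j=0$, then all $\alpha^{tk}_j$ vanish, and we omit coordinate $j$. Define

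$$\varphi(y):=|y|-\log(1+|y|),\qquad\Phi(z):=\sum_jw_j\,\varphi(z_j/w_j).$$

We have $|\varphi'|<1$ and $\varphi''(y)=(1+|y|)^{-2}$. Choose indices $k_1,\dots,k_K$ that maximize

$$\Phi\Bigl(\sum_t\alpha^{tk_t}\Bigr)-\sum_t\gamma_{tk_t},$$

and put $x:=\nabla\Phi(\sum_t\alpha^{tk_t})\in Q$. We show that $x$ violates inequality $k_t$ of system $t$, for every $t$.

Fix $t$ and put $z:=\sum_{l\ne t}\alpha^{lk_l}$. Write $\alpha,\xi,\gamma$ for the objects of system $t$ at a random index $k$ with distribution $\pi^t$, and write $\omega:=\omega^t$. By convexity and the choice of $k_t$,

$$(\alpha^{tk_t})^Tx-\gamma_{tk_t}\ge\Phi(z+\alpha^{tk_t})-\Phi(z)-\gamma_{tk_t}\ge\mathbb E\,\Phi(z+\alpha)-\Phi(z)-\mathbb E\,\gamma. \tag{11}$$

For real $y,\sigma$ and $Y:=|\sigma|/(1+|y|)$, Taylor's formula gives

$$\varphi(y+\sigma)-\varphi(y)-\varphi'(y)\sigma\ge\int_0^{|\sigma|}\frac{|\sigma|-r}{(1+|y|+r)^2}\,dr=Y-\log(1+Y)\ge\frac{Y^2}{2(1+Y)}.$$

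Put $L_j:=w_j+|z_j|$. Since $\mathbb E\,\alpha=0$, it follows that

$$\mathbb E\,\Phi(z+\alpha)-\Phi(z)\ge\frac F2,\qquad F:=\mathbb E\sum_j\frac{w_j\alpha_j^2}{L_j(L_j+|\alpha_j|)}. \tag{12}$$

To bound $F$, let $J$ be the set of coordinates $j$ with $\sum_{l\ne t}q^{lk_l}_j\le3\omega_j$. The entries of the vectors $q^{lk_l}$ add up to at most $1/3$, so $\sum_{j\in J}\omega_j\ge8/9$. For $j\in J$ we have $\sum_{l\ne t}h^{lk_l}_j\le w_j$, and therefore

$$z_j^2\le w_j\sum_{l\ne t}h^{lk_l}_j(\xi^{lk_l}_j)^2.$$

Thus $\sum_{j\in J}z_j^2/w_j\le K$, and the triangle inequality gives

$$\sum_{j\in J}\frac{L_j^2}{w_j}\le(\sqrt{4K}+\sqrt K)^2=9K.$$

Since $w_j\ge3\omega_j$, the Cauchy–Schwarz inequality then yields $\sum_{j\in J}L_j\omega_j/w_j\le\sqrt{3K}$. By Lemma 5, $\mathbb E\,\xi_j^2\le1$ and $\mathbb E\,\xi_j^2|\alpha_j|\le\sqrt{3K}\,\omega_j$. Combining these estimates, we get

$$\mathbb E\sum_{j\in J}\frac{\xi_j^2L_j(L_j+|\alpha_j|)}{w_j}\le9K+3K=12K.$$

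One more application of the Cauchy–Schwarz inequality gives

$$\Bigl(\frac89\Bigr)^2\le\Bigl(\mathbb E\sum_{j\in J}\alpha_j\xi_j\Bigr)^2\le12KF.$$

Hence $F/2\ge8/(243K)>1/(31K)$. By (10) and (12), the right-hand side of (11) is positive. □

**Theorem 4 (Multiplicative tolerance).** *For every $s$ and every positive $G$, we have $\delta_K\le72K\delta_1$.*

*Proof.* Suppose that $K$ weight vectors certify $\mathcal B_\delta$ for some $\delta>72K\delta_1$. Take the covering (4), for which $2\varepsilon<1/(36K)$. Put $m:=\sum_ka^k$ and $v:=\operatorname{sgn}(m)$.

For $x\in Q$, the point $(v+x)/2$ lies in $Q$. It belongs to $U_t$ if and only if

$$(g^t\circ a^k)^Tx\le2b_{tk}-(g^t\circ a^k)^Tv\qquad\forall k.$$

If $m\ne0$, add to this system the inequality $-(g^t\circ m)^Tx\le\|g^t\circ m\|_1$, which holds on all of $Q$. The normals of the resulting system sum to zero. Its right-hand sides sum to

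$$2\sum_kb_{tk}\le2\varepsilon\sum_k\|g^t\circ a^k\|_1.$$

Lemma 6 therefore gives an $x\in Q$ for which $(v+x)/2$ lies in no $U_t$, a contradiction. □

**Remark 1.** By Example 1, the constant 72 cannot be replaced by a number below 1. We do not know whether $\delta_K\le K\delta_1$ holds for every $G$ when $s\ge3$.

**Example 3.** The lower bounds of Theorems 2 and 3 have no analogue for percentage tolerances with three objectives. Let $0<\eta<\gamma<1/2$, $G=|C|$, and

$$C=\begin{pmatrix}\eta&1+\gamma&-(1-\gamma)\\1&\eta&\eta\\-1&\eta&\eta\end{pmatrix},\qquad D=\begin{pmatrix}1&1&1\\-1&1&1\\0&1&0\end{pmatrix}.$$

Thus $\mathcal N=\{c:|c_1|\le c_2+c_3,\ c_2\ge0\}$. For $\delta<1$, the last two rows of any $\hat C\in\mathcal B_\delta$ have a positive combination with $c_1=0$ and $c_2,c_3>0$. So $\tau\ge1$. The weight vector $(1,0,0)^T$ gives $\delta_1\ge(2\gamma-\eta)/(2+\eta)$.

Let $\delta>\gamma+\eta/2$. Multiply $C_{12}$ by $1-\delta$ and $C_{13}$ by $1+\delta$, and add the same $u\in[-\delta,\delta]$ to $C_{21}$ and $C_{31}$. If $\lambda$ certifies the resulting matrix, then

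$$|\lambda_2-\lambda_3+u(\lambda_2+\lambda_3)|\le\bigl(\eta-2(\delta-\gamma)\bigr)\lambda_1+2\eta(\lambda_2+\lambda_3).$$

The coefficient of $\lambda_1$ is negative. Hence $\lambda_2+\lambda_3>0$, and $u$ lies in an interval of length $4\eta$ determined by $\lambda$. Since $K$ such intervals must cover $[-\delta,\delta]$, we conclude that

$$\delta_K\le\max\{\gamma+\eta/2,\ 2K\eta\}.$$

For fixed $K$ and $\gamma$, both $\delta_1$ and $\delta_K$ tend to $\gamma$ as $\eta\to0$, while $\tau\ge1$. So for every $K$ there are instances in which $\delta_K/\delta_1$ is arbitrarily close to 1 and $\tau/\delta_1$ is arbitrarily large.

## References

[1] A. Akopyan and R. Karasev. Kadets-type theorems for partitions of a convex body. *Discrete Comput. Geom.*, 48(3):766–776, 2012.

[2] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 104(3):535–543, 1991.

[3] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2:990–993, 1951.

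[4] D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Trans. Autom. Control*, 55(12):2751–2766, 2010.

[5] M. Ehrgott. *Multicriteria optimization. 2nd ed.* Springer, Berlin, 2005.

[6] P. Hansen, M. Labbé, and R. E. Wendell. Sensitivity analysis in multiple objective linear programming: The tolerance approach. *Eur. J. Oper. Res.*, 38(1):63–69, 1989.

[7] M. Hladík. Additive and multiplicative tolerance in multiobjective linear programming. *Oper. Res. Lett.*, 36(3):393–396, 2008.

[8] M. Hladík. Computing the tolerances in multiobjective linear programming. *Optim. Methods Softw.*, 23(5):731–739, 2008.

[9] M. Hladík and S. Sitarz. Maximal and supremal tolerances in multiobjective linear programming. *Eur. J. Oper. Res.*, 228(1):93–101, 2013.

[10] V. Kadets. Coverings by convex bodies and inscribed balls. *Proc. Amer. Math. Soc.*, 133(5):1491–1496, 2005.

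[11] F. L. Nazarov. The Bang solution of the coefficient problem. *St. Petersburg Math. J.*, 9(2):407–419, 1998.

[12] S. K. Stein. The symmetry function in a convex body. *Pacific J. Math.*, 6:145–148, 1956.

[13] R. E. Wendell. The tolerance approach to sensitivity analysis in linear programming. *Manage. Sci.*, 31(5):564–578, 1985.
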